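\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Id}{\mathit{Id}}
\newcommand{\Ids}{\mathit{Ids}}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\last}{\mathit{last}}
\newcommand{\val}{\mathit{val}}
\newcommand{\out}{\mathit{out}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\nxt}{\mathop{\mathsf{X}}}
\newcommand{\always}{\mathop{\mathsf{G}}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\comm}[2]{\mbox{\copyright}_{#1}[#2]}
\newcommand{\DO}{\ensuremath{\mathrm{DTL}_\emptyset}}
\newcommand{\DU}{\ensuremath{\mathrm{DTL}_{\mathsf U}}}
\newcommand{\DA}{\ensuremath{\mathrm{DTL}_{\mathsf A}}}

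\begin{document}

\title{\sc Communication depth in distributed temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed temporal logic DTL, one agent refers to another through a
communication operator, and these operators can be nested. We ask how deep the
nesting has to be, under the anchored semantics and without counting tests for
mere synchronization. With next and always as the only temporal operators,
every further level adds expressive power, already for two agents. With until,
or with operators given by B\"uchi automata, the hierarchy for $n$ agents
collapses at level $n-1$ and at no lower level. In these two richer logics,
level $n-1$ is needed even for pairwise synchronization on a ring, whereas on
a tree the exact level is the radius. Moreover, in both of them equivalence to
a formula of level $d$ is undecidable for $1\le d\le n-2$.
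\end{abstract}

\section{Introduction}

The logic DTL~\cite{EC,BCRV} describes sequential agents that interact by
sharing events. Each agent reasons about its own life-cycle with linear-time
operators. Its only access to the rest of the system is the formula
$\comm{j}{\varphi}$, which asks a partner $j$ of the current event whether
$\varphi$ holds. Since $\varphi$ may contain such questions too, a
specification can chain any number of consultations. We call the length of the
longest chain its \emph{communication depth}.

This parameter is brought out by the automata that Ramos~\cite{Ramos} proposed
for an anchored version of the logic. A distributed B\"uchi automaton is
defined there as a product of independent local automata. The automaton of a
formula, however, needs extra conditions that tie its components together, and
these come from the communication subformulas alone. How many layers of such
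ties can a property really need? With fresh symbols the question disappears:
Ehrich and Caleiro~\cite{EC} reduce nested communication to a simple calling
primitive by adding actions. We ask it for logical equivalence, where the
system may not be changed. We have not found this question in the literature.

The closest results concern local logics for Mazurkiewicz traces. Diekert and
Gastin~\cite{DG} prove first-order completeness for a logic whose operators
can jump to an agent that is not involved in the current event. For logics on
finite traces that only move along the agents of the current event, Adsul,
Gastin, Sarkar and Weil~\cite{AGSW} prove first-order completeness on acyclic
architectures, and Adsul, Gastin, Kulkarni and Weil~\cite{AGKW} capture all
regular languages by means of regular path operators. These works identify the
properties that can be expressed. To our knowledge, they do not determine how
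many changes of agent are needed.

In this paper we determine that number for $n$ agents. In the logic
of~\cite{Ramos}, which has only next and always, there is no bound once
$n\ge2$ (Proposition~\ref{prop:infinite}). If until is added, or all operators
defined by B\"uchi automata, then the following hold.
\begin{itemize}
\item Every formula is equivalent to one of depth at most $n-1$, and the
levels $0,\dots,n-1$ are all different (Corollary~\ref{cor:main}).
\item Suppose that agents synchronize along a connected graph whose longest
path has $L$ edges. Then the depth needed lies between $\lceil L/2\rceil$ and
$L$. It is $\lceil L/2\rceil$ for trees and $n-1$ for graphs with a
Hamiltonian cycle (Corollary~\ref{cor:main}).
\item For $1\le d\le n-2$, it is undecidable whether a formula of depth $d+1$
is equivalent to one of depth at most $d$ (Theorem~\ref{thm:undec}).
\end{itemize}
Depth is therefore not governed by distance. On a ring, any two agents are
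within distance $\lfloor n/2\rfloor$, yet depth $n-1$ is needed. Removing one
link lowers the depth to $\lfloor n/2\rfloor$.

Several ideas are borrowed. The upper bound unfolds a model along the simple
paths of the graph, as in Godsil's path tree~\cite{Godsil}. It has to solve
the latest-information problem of Mukund and Sohoni~\cite{MS}, and it follows
\cite{AGKW} in reducing that problem to comparisons between backward paths.
The new step is to make each comparison inside the unfolding, at no cost in
depth (Lemma~\ref{lem:compare}). The lower bounds put the agents in the
number-on-the-forehead setting of~\cite{CFL}. The undecidability proof uses
secret sharing in the manner of zero-knowledge proofs~\cite{IKOS}, and padding
against finite monoids in the spirit of Kopczy\'nski~\cite{Kop}.

Section~\ref{sec:logic} fixes the logics. Section~\ref{sec:upper} contains the
upper bound, Section~\ref{sec:lower} the lower bounds and
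Section~\ref{sec:undec} the undecidability result. Section~\ref{sec:conc}
lists what is left open.

\section{The Logics and their Communication Depth}\label{sec:logic}

\subsection{Syntax}

Let $\Id=\{1,\dots,n\}$ be the set of agents, with pairwise disjoint infinite
sets $\Prop_i$ of propositions. The local and global formulas of \DO\ are
given by
\begin{align*}
\LL_i&::=\top\mid\Prop_i\mid\neg\LL_i\mid\LL_i\Rightarrow\LL_i\mid
 \nxt\LL_i\mid\always\LL_i\mid\comm{j}{\LL_j},\\
\LL&::=@_i[\LL_i]\mid\neg\LL\mid\LL\Rightarrow\LL .
\end{align*}
The logic \DU\ also has the local formulas $\varphi\until\psi$. The logic \DA\
has the local formulas $\cA(\varphi_1,\dots,\varphi_m)$, where $\cA$ is a
nondeterministic B\"uchi automaton over $\{0,1\}^m$ with one initial state.
The operators $\nxt$, $\always$ and $\until$ are special cases of these.

The formula $\comm{j}{\top}$ only says that $j$ takes part in the current
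event, and we treat it as atomic. The \emph{depth} of a formula is the maximal
nesting of its remaining communication operators. For instance,
$@_1[\always\comm{2}{p\until\comm{1}{\top}}]$ has depth $1$. Counting the
atomic tests as well would change depths by at most one.

\subsection{Semantics}

A \emph{structure} $\mu$ gives each agent $i$ a set $\Ev_i$ of events, ordered
by $\le_i$ like the natural numbers. These sets may overlap, and the local
orders must generate a partial order $\le$. Every event then has finitely many
predecessors. We add a least element $\bot$ and put $C_i=\Ev_i\cup\{\bot\}$.
An element of $C_i$ stands for the local state of $i$ just after it, so $\bot$
is the initial state. The structure labels each $x\in C_i$ with a valuation
$\vartheta_i(x)\subseteq\Prop_i$. We write $\Ids(x)=\{i\mid x\in C_i\}$; in
particular $\Ids(\bot)=\Id$.

Formulas of $\LL_i$ are evaluated at elements $x\in C_i$, and the temporal
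operators have their usual meaning along $C_i$. Furthermore:
\begin{itemize}
\item $\cA(\varphi_1,\dots,\varphi_m)$ holds at $x$ if $\cA$ accepts the
sequence of truth vectors of $\varphi_1,\dots,\varphi_m$ along $C_i$, from $x$
onwards;
\item $\comm{j}{\varphi}$ holds at $x$ if $x\in\Ev_j$ and $\varphi$ holds for
$j$ at $x$;
\item $\mu$ satisfies $@_i[\varphi]$ if $\varphi$ holds for $i$ at $\bot$.
\end{itemize}

Let $\Gamma$ be a connected graph on $\Id$. In a \emph{$\Gamma$-structure},
distinct agents that share an event are adjacent. The complete graph imposes
no restriction. Paths are always simple, and their length is their number of
edges.

We also use first-order (FO) and monadic second-order (MSO) sentences about
structures. They speak of the orders $\le_i$ and of finitely many
propositions. The order $\le$ is FO-definable, since a shortest chain of local
inequalities uses no agent twice. By their semantics, \DU\ translates into FO
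and \DA\ into MSO. We rely on three classical facts.
\begin{description}
\item[(F1)] Every FO property of $\omega$-words is expressed at the first
position by a formula with $\nxt$ and $\until$~\cite{GPSS}. Every MSO property
of $\omega$-words is recognized by a B\"uchi automaton~\cite{Buchi}.
\item[(F2)] Let $\theta$ be an FO (MSO) sentence of quantifier rank $r$ about
labeled linear orders. There is an FO (MSO) sentence $\theta'$ such that an
ordered sum $\sum_{t\in I}W_t$ of nonempty orders satisfies $\theta$ iff the
$I$-indexed word of the rank-$r$ types of the $W_t$ satisfies $\theta'$. For
MSO this is the composition theorem of~\cite{Shelah}. For FO it holds because
Ehrenfeucht--Fra\"iss\'e strategies for the words of types and for the
summands combine into a strategy for the sums.
\item[(F3)] The state reached by a counter-free deterministic automaton is
FO-definable from the finite word that it has read~\cite{MP}.
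\end{description}

\section{Unfolding a Distributed Life-Cycle}\label{sec:upper}

Fix $\Gamma$ and an agent, the \emph{root}. Rename the agents so that the root
is $1$ and every other agent has a smaller neighbor. We associate a labeled
linear order $W$ with each $\Gamma$-structure $\mu$. Formulas of small depth
will be able to describe $W$, and $\mu$ will be FO-interpretable in $W$.

For distinct agents $p,q$ and $x\in C_q$, let $f_{pq}(x)$ be the greatest
$y\in C_p\cap C_q$ with $y\le x$. For a sequence $\sigma=q_1\dots q_s$ of
distinct agents, let
\[
f_\sigma=f_{q_1q_2}\circ\dots\circ f_{q_{s-1}q_s}:C_{q_s}\to C_{q_1}.
\]
Thus $f_\sigma(x)$ is the latest state of $q_1$ of which $x$ has heard along
$\sigma$. The map $f_\sigma$ is monotone and $f_\sigma(x)\le x$. Only a few
messages can be under way along $\sigma$ at any time.

\begin{lemma}\label{lem:delay}
Let $D$ be down-closed for $\le$. On arguments outside $D$, the map $f_\sigma$
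takes fewer than $n$ values in $D$.
\end{lemma}
\begin{proof}
Let $x_s=x\notin D$ and $x_j=f_{q_jq_{j+1}}(x_{j+1})$, and suppose that
$x_1\in D$. For some $j<s$ we have $x_j\in D$ and $x_{j+1}\notin D$. Then
$x_j$ is the greatest element of $C_{q_j}\cap C_{q_{j+1}}\cap D$. Hence $j$
determines $x_j$, and with it $x_1$.
\end{proof}

Let $\Pi$ be the set of sequences of distinct agents of the form
$1\,2\dots k\,q_1\dots q_s$, where $k\ge1$, $s\ge0$ and $k\,q_1\dots q_s$ is a
path of $\Gamma$. This set is closed under nonempty prefixes, and under
appending an unused neighbor of the last agent.

A \emph{node} is a pair $(\pi,x)$, where $\pi\in\Pi$ ends in some agent $p$
and $x\in C_p$. Its label records $\pi$, $\Ids(x)$, whether $x=\bot$, and the
values in $\vartheta_p(x)$ of the finitely many propositions under
consideration. The nodes with first component $\pi$ form the
\emph{copy}~$\pi$. The \emph{parent} of $(\pi q,y)$ is $(\pi,f_{pq}(y))$. The
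\emph{unfolding} $W$ lists the nodes in depth-first order:
\begin{gather*}
W=\sum_{x\in C_1}P(1,x),\qquad
P(\pi,x)=(\pi,x)+\sum_{q:\ \pi q\in\Pi,\ x\in C_q}B(\pi q,x),\\
B(\pi q,x)=\sum_{y\in C_q:\ f_{pq}(y)=x}P(\pi q,y).
\end{gather*}
All sums are taken in increasing order.

In this section, \emph{definable} means FO-definable in $W$ by a formula that
does not depend on $\mu$. Each copy appears in $W$ in its local order. The
parent of a node of the copy $\pi q$ is the last earlier node of the copy
$\pi$. If $x\in C_p\cap C_q$, then $(\pi q,x)$ is the first child of $(\pi,x)$
in the copy $\pi q$. So moving to the parent is definable, and so is moving
from $(\pi,x)$ to $(\pi q,x)$.

An event usually occurs in many copies, and we have to select one occurrence.
For this we must decide which of two routes brings more recent information.

\begin{lemma}\label{lem:compare}
Let $\pi=p_1\dots p_m\in\Pi$ and $j<m$. Let $\sigma=p_jr_1\dots r_tp_m$ be a
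path of $\Gamma$, with $t\ge0$ and $r_1,\dots,r_t$ outside $\pi$. Put
$f=f_{p_j\dots p_m}$ and $g=f_\sigma$. Then the set of nodes $(\pi,x)$ with
$g(x)\le f(x)$ is definable.
\end{lemma}
\begin{proof}
The element $f(x)$ is carried by an ancestor of $(\pi,x)$. To find $g(x)$, go
back in the copy $\pi$ to the last node that involves $r_t$ and move to the
copy $\pi r_t$. Continue in this way down to the copy $\pi r_t\dots r_1$, and
there go back to the last node that involves $p_j$. (If $t=0$, only the last
step is made.) The node reached carries $g(x)$. Hence $f(x)=f(x')$,
$g(x)=g(x')$ and $g(x)=\bot$ are definable on the copy $\pi$.

If $p_j\dots p_m$ is not a path of $\Gamma$, then $f$ is constantly $\bot$ and
we are done. Otherwise, both $\pi'=p_1\dots p_jr_1\dots r_tp_m$ and
$\pi'p_{m-1}\dots p_{j+1}$ belong to $\Pi$. By the symmetric argument,
$f(x)=f(x')$ and $g(x)=g(x')$ are definable on the copy $\pi'$ too.

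Call $x\in C_{p_m}$ a \emph{change} if it is the least element with its pair
of values $(f(x),g(x))$. It suffices to treat changes. Suppose that
$x^0<\dots<x^n=x$ are changes with the same $f$-value. Their $g$-values are
distinct. By Lemma~\ref{lem:delay} for $D=\{y\mid y\le x^0\}$, one of
$g(x^1),\dots,g(x^n)$ lies outside $D$, and hence so does $g(x)$. As
$f(x)=f(x^0)\in D$, we get $g(x)>f(x)$. Symmetrically, $f(x)>g(x)$ if $x$ is
preceded by $n$ changes with the same $g$-value.

Let $Z$ be the set of changes not covered by these two cases. It is definable
in both copies $\pi$ and $\pi'$, and each of $f,g$ is at most $n$-to-one on
$Z$. For $y\in C_{p_j}$ put
\[
N_f(y)=|\{z\in Z\mid f(z)\le y\}|,\qquad N_g(y)=|\{z\in Z\mid g(z)\le y\}|.
\]
Each number counts all $z\in Z$ with $z\le y$ and, by Lemma~\ref{lem:delay},
at most $n^2$ others. So $|N_g(y)-N_f(y)|\le n^2$.

The increment of $N_g-N_f$ at $y$ is definable at the node $(p_1\dots p_j,y)$.
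Indeed, it is the number of descendants in the copy $\pi'$ that carry an
element of $Z$, minus the number of such descendants in the copy $\pi$, and
both numbers are at most $n$. Consider the automaton that adds up increments
within $[-n^2,n^2]$ and enters a sink on overflow. It is counter-free, because
every word acts on the interval as a partial translation. By (F3), the value
$N_g(y)-N_f(y)$ is definable at $(p_1\dots p_j,y)$.

Finally, let $z$ be the $a$-th element of $Z$, and let $b<n$ be the number of
later elements of $Z$ with the same $f$-value. Then $N_f(f(z))=a+b$, and so
\[
g(z)\le f(z)\iff a\le N_g(f(z))\iff N_g(f(z))-N_f(f(z))\ge-b .
\]
The last condition is definable at $(\pi,z)$.
\end{proof}

Let $\last_p(x)$ be the greatest $y\in C_p$ with $y\le x$. For a node
$(p_1\dots p_m,x)$, write $x_j=f_{p_j\dots p_m}(x)$ for the elements carried
by its ancestors, with $x_m=x$. The node is \emph{fresh} if
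$x_j=\last_{p_j}(x)$ for all $j$.

\begin{lemma}\label{lem:fresh}
The set of fresh nodes is definable.
\end{lemma}
\begin{proof}
Let $\pi=p_1\dots p_m$. If $m=1$, all nodes $(\pi,x)$ are fresh. For $m>1$ we
claim that $(\pi,x)$ is fresh iff its parent is fresh and
$f_\sigma(x)\le x_j$ for all $j$ and $\sigma$ as in Lemma~\ref{lem:compare}.
The result then follows by induction on $m$.

The conditions are clearly necessary. Conversely, assume them, and let
$y\le x$ be an event of one of $p_1,\dots,p_{m-1}$. Since the parent is fresh,
it is enough to show that $y\le x_{m-1}$. Among the events of these agents in
the interval $[y,x]$, choose a maximal one $e_0$, say $e_0\in\Ev_{p_j}$. There
is a chain
\[
e_0\le_{q_1}e_1\le_{q_2}\dots\le_{q_s}e_s=x,\qquad s\ge1,\quad q_s=p_m,
\]
in which no $q_a$ is among $p_1,\dots,p_{m-1}$. To obtain it, take a strictly
increasing chain from $e_0$ to $x$, use the maximality of $e_0$, and append
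$x\le_{p_m}x$. In a shortest such chain the $q_a$ are distinct. Then
$\sigma=p_jq_1\dots q_s$ is a path as in Lemma~\ref{lem:compare}. Following
the chain backwards gives $e_0\le f_\sigma(x)$. Hence
$y\le e_0\le x_j\le x_{m-1}$.
\end{proof}

A fresh node $(p_1\dots p_m,x)$ is \emph{canonical} if
$\Ids(x)\subseteq\{p_1,\dots,p_m\}$ and, for each $j<m$, the agent $p_{j+1}$
is the least element of $\Ids(x_j)\setminus\{p_1,\dots,p_j\}$. By
Lemma~\ref{lem:fresh}, the canonical nodes are definable.

\begin{lemma}\label{lem:canon}
Every $x\in\bigcup_iC_i$ is carried by exactly one canonical node. If $x<y$,
then the canonical node of $x$ precedes that of $y$ in $W$.
\end{lemma}
\begin{proof}
The definition forces the following procedure. Start with $p_1=1$. Given
$p_j$, let $x_j=\last_{p_j}(x)$, and let $p_{j+1}$ be the least unused agent
of $\Ids(x_j)$. Stop, with $m=j$, when there is none.

We have $x_1\le\dots\le x_m\le x$ and $x_j=f_{p_jp_{j+1}}(x_{j+1})$. As long
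as $x_j=\bot$, we get $p_{j+1}=j+1$. Afterwards, consecutive agents share an
event. So $p_1\dots p_m\in\Pi$. If $x_m<x$, then some agent of $\Ids(x_m)$,
necessarily some $p_j$, has an event $e$ with $x_j\le x_m<e\le x$. This
contradicts the choice of $x_j$. Hence $x_m=x$, and we have found the unique
canonical node of $x$.

Now run the procedure for $x$ and for $y>x$. Since $x\ne y$, there is a first
$j$ with $x_j\ne y_j$. The agents $p_1,\dots,p_j$ are the same in both runs,
so $x_j<y_j$. The two canonical nodes lie in $P(p_1\dots p_j,x_j)$ and
$P(p_1\dots p_j,y_j)$, and the first of these intervals precedes the second.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be connected, and suppose that all paths starting at some fixed
agent have length at most $d$. Over $\Gamma$-structures, every \DU\ formula,
and indeed every FO sentence, is equivalent to a \DU\ formula of depth at most
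$d$. The same holds for \DA\ and MSO.
\end{theorem}
\begin{proof}
Take that agent as the root. The structure $\mu$ is FO-interpretable on the
canonical nodes of $W$. By Lemma~\ref{lem:canon}, $\le_i$ is the order of $W$
restricted to the canonical nodes that involve $i$. For $i=p_j\in\Ids(x)$ we
have $x_j=x$, so $\vartheta_i(x)$ is found at the canonical node of $x$ or at
one of its ancestors. The given sentence thus becomes a sentence about $W$, of
some rank $r$. Below, types have rank $r$. It remains to express the type of
$W$.

For $\pi\in\Pi$ ending in $p$, let $\ell(\pi)$ be the maximal length of a path
that starts at $p$ and avoids the other agents of $\pi$. By our numbering,
there is a path from $1$ to $p$ that uses only agents of $\pi$. Hence
$\ell(\pi)\le d$.

We first show that, for $x\ne\bot$, the type of $P(\pi,x)$ is expressed at $x$
by formulas of $\LL_p$ of depth at most $\ell(\pi)$. We proceed from longer to
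shorter $\pi$. The label of $(\pi,x)$ needs depth $0$. If $B(\pi q,x)$ is a
summand, then $q$ is a neighbor of $p$, so $\ell(\pi q)<\ell(\pi)$. This
summand is the sum of the $P(\pi q,y)$, where $y$ runs along $C_q$ from $x$
and stops before the next event that satisfies $\comm{p}{\top}$, if there is
one. By (F2), (F1) and the induction hypothesis, its type is expressed at $x$
by formulas $\psi\in\LL_q$ of depth at most $\ell(\pi q)$. A Boolean
combination of the label and the formulas $\comm{q}{\psi}$ gives the type of
$P(\pi,x)$.

Next, by the same induction, the type of $P(\pi,\bot)$ is expressed by global
formulas of depth at most $d$. Indeed, $B(\pi q,\bot)$ consists of
$P(\pi q,\bot)$ followed by a possibly empty sum of orders $P(\pi q,y)$ with
$y\ne\bot$. As above, the type of that sum is expressed by formulas
$@_q[\psi]$ of depth at most $\ell(\pi q)$. The same argument applies to
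$W=P(1,\bot)+\sum_{x\in\Ev_1}P(1,x)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

From now on we describe structures by words. A \emph{letter} consists of a
nonempty set of agents and a valuation for each of them. It is \emph{local} if
it has one agent. We write $[A]$ for the letter with agents $A$ and empty
valuations. An infinite word in which every agent occurs infinitely often
defines a structure, with the positions as events and with empty initial
valuations.

We begin by showing that the collapse fails for the logic of~\cite{Ramos}.

\begin{proposition}\label{prop:infinite}
For $n\ge2$ and every $d\ge0$, some \DO\ formula of depth $d+1$ is not
equivalent to any \DO\ formula of depth at most $d$.
\end{proposition}
\begin{proof}
Let $\alpha=@_2[\nxt\nxt\comm{1}{\nxt\comm{2}{\nxt\cdots p}}]$, with $d+1$
alternating communication operators, each followed by one $\nxt$. Let $\beta$
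be a \DO\ formula of depth at most $d$ with fewer than $N$ occurrences of
$\nxt$. Put $s=[\{1,2\}]$. Let $B_j$ be $[\{1\}]^N$ for odd $j$ and
$[\{2\}]^N$ for even $j$. For $c\in\{0,1\}$, let
\[
u_c=s\,B_1\,s\,B_2\cdots s\,B_{d+2}\,s_c\,[\{3\}]\cdots[\{n\}],
\]
where $s_0=s$, and $s_1$ is $s$ with $p$ made true. Then $\alpha$ holds in
$(u_1u_0)^\omega$ and fails in $(u_0u_1)^\omega$.

Truth at an event depends only on the suffix that starts there. The two words
are periodic and are suffixes of each other. So each formula $\always\varphi$
has a single truth value at all events of its agent in both structures. It can
be replaced, at $\bot$ as well, by the conjunction of $\varphi$ with that
constant. We may thus assume that $\beta$ contains no $\always$.

A branch of the evaluation of $\beta$ now consists of at most $d+1$ stretches,
each along one agent. A stretch is too short to cross a block $B_j$ of its own
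agent, so it crosses at most one block. Hence no branch reaches $s_c$, and
$\beta$ has the same value in both structures.
\end{proof}

For the richer logics we need an algebraic tool. Fix a \DA\ formula $\beta$.
Let $\Phi$ be a finite set of local formulas, each tagged with its agent, that
contains those of $\beta$ and is closed under subformulas and under changing
the initial state of an outermost automaton.

For a letter $a$ and $S\subseteq\Phi$, we define $a\cdot S\subseteq\Phi$. On
agents outside $a$, it agrees with $S$. For the agents of $a$ we use induction
on formulas:
\begin{itemize}
\item atomic formulas are read from $a$, and connectives behave as usual;
\item $\comm{j}{\varphi}\in a\cdot S$ iff $j$ is an agent of $a$ and
$\varphi\in a\cdot S$;
\item $\cA(\vec\varphi)\in a\cdot S$ iff, on the truth vector of $\vec\varphi$
in $a\cdot S$, the automaton can move from its initial state to a state $q$
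with $\cA_q(\vec\varphi)\in S$. Here $\cA_q$ is $\cA$ started in $q$.
\end{itemize}
If $S$ lists the formulas that each agent satisfies at its first event in $w$,
then $a\cdot S$ does the same for $aw$. The action extends to finite words.

A \emph{budget} is a map $\delta:\Id\to\ZZ$. We write $u\equiv_\delta u'$ if,
for all $S$ and $i$, the sets $u\cdot S$ and $u'\cdot S$ agree on the formulas
of agent $i$ of depth at most $\delta(i)$. For a constant budget $d$ we write
$\equiv_d$.

\begin{lemma}\label{lem:budget}
\mbox{}
\begin{enumerate}
\item The relation $\equiv_\delta$ is a congruence of finite index on the
words in which $|\delta(i)-\delta(j)|\le1$ whenever $i$ and $j$ share a
letter.
\item Suppose that $u\equiv_{\delta_l}u'$ for all $l$, and that
$\delta(i)\le\max_l\delta_l(i)$ for each agent $i$ occurring in $u$ or $u'$.
Then $u\equiv_\delta u'$.
\item If $\beta$ has depth at most $d$ and $u\equiv_du'$, then $\beta$ has the
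same value in the structures $uw$ and $u'w$.
\end{enumerate}
\end{lemma}
\begin{proof}
A formula of agent $i$ of depth at most $\delta(i)$ consults a partner $j$
only about formulas of depth at most $\delta(i)-1\le\delta(j)$. So, for the
letters allowed in 1, the part of $a\cdot S$ within the budget depends only on
$a$ and on the part of $S$ within the budget. This proves 1. For 2, note that
a word does not change the formulas of agents that do not occur in it. For 3,
note that the truth of an agent's formulas at $\bot$ is determined by its
formulas of no greater depth at its first event.
\end{proof}

Let $V=\{0,1\}^r$, with coordinatewise sum modulo two $\oplus$ and
coordinatewise disjunction. The \emph{value} of a word over $V^m$ is the
disjunction of $x_1\oplus\dots\oplus x_m$ over its letters $(x_1,\dots,x_m)$.
Finite-state observers who each miss one component cannot determine this
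value, even together.

\begin{lemma}\label{lem:mask}
Let $\sim_1,\dots,\sim_m$ be congruences of finite index on $(V^m)^*$ such
that letters differing only in component $l$ are $\sim_l$-equivalent. Then
there are nonempty words $w_v$, for $v\in V$, such that $w_v$ has value $v$
and $w_v\sim_lw_{v'}$ for all $l,v,v'$.
\end{lemma}
\begin{proof}
Every letter is $\sim_l$-equivalent to a letter of value $0$. So the words of
value $0$ map onto each quotient monoid $M_l$. By concatenating such words and
taking a power, we obtain a word $e$ of value $0$ whose image $e_l$ in each
$M_l$ is an idempotent of the minimal ideal. Then $e_lM_le_l$ is a group with
identity $e_l$. Let $N\ge1$ be a multiple of the orders of these groups, and
put $w_v=(e\,x\,e)^N$ for a letter $x$ of value $v$. Its image in $M_l$ is
$e_l$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that the connected graph $\Gamma$ contains a path of length at least
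$2d+1$, or a cycle with at least $d+2$ agents. Then some \DU\ formula is not
equivalent to any \DA\ formula of depth at most $d$, even over the
$\Gamma$-structures whose events involve at most two agents.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper}, it suffices to give an FO sentence with this
property. The sentences below do not depend on the competing formula $\beta$;
the words do. We take $V=\{0,1\}$, and complete finite words to structures by
appending $([\{1\}]\cdots[\{n\}])^\omega$.

\emph{Paths.} Let $q_0\dots q_\ell$ be a path with $\ell\ge1$, and let
$a_t=[\{q_{t-1},q_t\}]$. Write $\langle q,b\rangle$ for a local letter of $q$
in which a designated proposition has truth value $b$. Encode a letter of
$V^2$ by
\[
(x_1,x_2)\mapsto\langle q_0,x_1\rangle\,a_1\cdots a_\ell\,
\langle q_\ell,x_2\rangle\,a_\ell\cdots a_1 .
\]
Let $\theta$ say that some local event of $q_0$, and the first local event of
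$q_\ell$ above it, carry different bits. The code of a word satisfies $\theta$
iff the word has value $1$.

Consider the budgets $\delta_1(q_t)=t-1$ and $\delta_2(q_t)=\ell-t-1$. By
Lemma~\ref{lem:budget}, they induce congruences on $(V^2)^*$. The first
ignores $x_1$, since $\delta_1(q_0)<0$, and likewise the second ignores $x_2$.
Lemma~\ref{lem:mask} yields codes $u_0,u_1$, of values $0$ and $1$, with
\begin{equation}\label{eq:path}
u_0\equiv_\delta u_1\quad\text{whenever}\quad
\delta(q_t)\le\max(t,\ell-t)-1\ \text{ for all }t .
\end{equation}
If $\ell\ge2d+1$, this gives $u_0\equiv_du_1$. So $\beta$ is not equivalent to
$\theta$.

\emph{Cycles.} Let the cycle be $1,\dots,k$, with $k\ge\max(3,d+2)$. For each
of its agents $l$, put $\delta_l(i)=k-2-\mathrm{dist}(l,i)$, where distance is
measured along the cycle. Removing $l$ leaves a path $q_0\dots q_\ell$ with
$\ell=k-2$, on which
\[
\delta_l(q_t)=\ell-1-\min(t,\ell-t)=\max(t,\ell-t)-1 .
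\]
Let $\theta_l,u^l_0,u^l_1$ be the sentence and the words of this path. By
\eqref{eq:path}, $u^l_0\equiv_{\delta_l}u^l_1$.

Let the word $s_l$ consist of a tour of the edges of the cycle from $l$ to
$l$, a local event of $l$ marked by a second proposition, and the same tour
again. The marked event lies above all earlier events of the cycle and below
all later ones. Encode a letter of $V^k$ by
\[
(x_1,\dots,x_k)\mapsto s_1\,u^1_{x_1}\,s_2\,u^2_{x_2}\cdots s_k\,u^k_{x_k}.
\]
The budget $\delta_l$ induces a congruence on $(V^k)^*$ that ignores $x_l$.
Since $\delta_l(l)=k-2\ge d$, Lemmas~\ref{lem:mask} and~\ref{lem:budget} give
codes $w_0\equiv_dw_1$ of values $0$ and $1$. So $\beta$ does not distinguish
$w_0s_1$ from $w_1s_1$. The following FO sentence does: there are $k+1$
consecutive marked events, the first of them on agent $1$, such that for an
odd number of $l$ the sentence $\theta_l$ holds strictly between the $l$-th
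and the next.
\end{proof}

For either of the logics \DU\ and \DA, let $\mathit{cd}(\Gamma)$ be the least
$d$ such that every formula is equivalent, over $\Gamma$-structures, to a
formula of the same logic of depth at most $d$.

\begin{corollary}\label{cor:main}
The following hold for both \DU\ and \DA.
\begin{enumerate}
\item If $\Gamma$ is connected and its longest path has length $L$, then
$\lceil L/2\rceil\le\mathit{cd}(\Gamma)\le L$. If $\Gamma$ is a tree, then
$\mathit{cd}(\Gamma)=\lceil L/2\rceil$. If $\Gamma$ has a Hamiltonian cycle,
then $\mathit{cd}(\Gamma)=n-1$.
\item Over all structures, every formula is equivalent to one of depth at most
$n-1$. For each $d\le n-2$, some formula of depth $d+1$ is not equivalent to
any formula of depth at most $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, taking a
center as the root of a tree. The first claim of item 2 is
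Theorem~\ref{thm:upper} for the complete graph. For the second, use the
sentence constructed above for a cycle on the first $d+2$ agents, or for an
edge if $d=0$. In the structures used there, the other agents never
synchronize. On such structures, Theorem~\ref{thm:upper} for $d+2$ agents
expresses the sentence with depth at most $d+1$.
\end{proof}

\section{Undecidability of the Intermediate Levels}\label{sec:undec}

We now consider equivalence over all structures. Fix $1\le d\le n-2$, and put
$k=d+2$ and $K=\{1,\dots,k\}$. We first arrange that, at depth $d$, each agent
of $K$ sees all but one of $k$ values. We then let these values run an
automaton whose steps can be verified but not observed.

\subsection{Values hidden from one agent}

Give each agent $r$ propositions, so that its valuations are elements of
$V=\{0,1\}^r$. In any structure, define two functions by induction on the
nonempty set $A\subsetneq K$.
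\begin{itemize}
\item Let $\Ids(e)=A$. If $A$ is a singleton, then $\out(e)$ is the valuation
at $e$. Otherwise $\out(e)=\bigoplus_{l\in A}\val_{A\setminus\{l\}}(e)$.
\item Let $\Ids(e)\supsetneq A$. Then $\val_A(e)$ is the disjunction of
$\out(e')$ over the events $e'>e$ with $\Ids(e')=A$ that precede the next
event, if any, whose set of agents strictly contains $A$.
\end{itemize}
Every $i\in A$ can express $\out(e)$ and $\val_A(e)$ at $e$ by \DU\ formulas
of depth at most $|A|-1$. Indeed, $\val_A$ is obtained from $\out$ with $\nxt$
and $\until$. In $\out$, only the summand with $l=i$ requires a further
communication operator.

A \emph{round} is a tuple $x\in V^k$, and its \emph{view} for agent $i\in K$
is $(x_l)_{l\ne i}$. Each event $e$ with $\Ids(e)=K$ determines the round with
$x_l=\val_{K\setminus\{l\}}(e)$. So every structure has a sequence of rounds,
and each agent reads its views with depth $d$.

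\begin{lemma}\label{lem:code}
For every \DA\ formula $\beta$ there are a morphism $c$ from words of rounds
to words of letters, and congruences $\sim_1,\dots,\sim_k$ of finite index on
words of rounds, with the following properties.
\begin{enumerate}
\item The rounds of $c(x)c(x')\cdots$ are $x,x',\dots$, also when local
letters of agents outside $K$ are inserted.
\item Rounds with the same view for $l$ are $\sim_l$-equivalent.
\item If $t\sim_lt'$ for all $l$, then $c(t)\equiv_dc(t')$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $A\subseteq K$, we construct \emph{$A$-blocks} $u_{A,v}$, for
$v\in V$, that involve only agents of $A$ and are pairwise
$\equiv_{|A|-2}$-equivalent. For a singleton, take the local letter with
valuation $v$. For larger $A$ and $x\in V^A$, put
\[
c_A(x)=[A]\prod_{l\in A}u_{A\setminus\{l\},x_l}.
\]
Let $\delta_l$ give $|A|-2$ to $l$ and $|A|-3$ to all other agents. Through
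$c_A$, it induces a congruence on $(V^A)^*$. This congruence ignores $x_l$,
because the $(A\setminus\{l\})$-blocks are $\equiv_{|A|-3}$-equivalent and do
not involve $l$. Let $u_{A,v}=c_A(w_v)$, with $w_v$ from Lemma~\ref{lem:mask}.
These blocks are $\equiv_{|A|-2}$-equivalent by Lemma~\ref{lem:budget}. Taking
$c=c_K$ and its congruences gives 2 and 3.

For 1, let $e$ be the first event of a factor $c_A(x)$, and let
$A'=A\setminus\{l\}$. No later letter of this factor has more than $|A'|$
agents. Letters whose set of agents is $A'$ occur only in $A'$-blocks. Any
$A'$-block after this factor lies in a later factor $c_{A''}(x')$ with
$A''\supsetneq A'$, which begins with $[A'']$. So $\val_{A'}(e)$ is computed
from the block $u_{A',x_l}$ alone. By induction, it equals $x_l$.
\end{proof}

\subsection{A hidden automaton}

Let $\cB$ be a finite automaton with two one-way input tapes over an alphabet
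$\Delta$, and with state set $\ZZ_m$. Assume that every state has an
\emph{idle} loop, which reads nothing, and that every other transition reads
one symbol from one tape.

Agents $1$ and $2$ will each hold one tape and one \emph{share} of the state,
the state being the sum of the two shares. A \emph{move} is a triple
$(\sigma,a,\sigma')\in\ZZ_m\times(\Delta\cup\{\varepsilon\})\times\ZZ_m$. A
pair of moves $(\sigma_1,a_1,\sigma_1')$, $(\sigma_2,a_2,\sigma_2')$ is
\emph{correct} if $\cB$ has a transition from $\sigma_1+\sigma_2$ to
$\sigma'_1+\sigma'_2$ that reads $(a_1,a_2)$.

Let $J$ consist of the incorrect pairs, together with the pairs $(s,*)$ and
$(*,s)$ for all moves $s$. Put $H=\ZZ_3^J$. For $i\le2$, let
$Y_i(s)\subseteq H$ consist of the vectors that vanish exactly at the pairs
with $i$-th component $s$. For fixed $i$, these sets are nonempty and pairwise
disjoint. Let $Y_3$ consist of the vectors that vanish nowhere, and let
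$Y_i=\{0\}$ for $3<i\le k$.

Choose $r$ so large that $H^k$ can be identified with a subset of $V$, and put
\[
X_l=\Big\{x\in H^k\ \Big|\ x(l)=0,\ \sum_ix(i)=0\Big\}.
\]
A view $(x_l)_{l\ne i}$ is \emph{valid} if each $x_l$ is in $X_l$ and the
vector $y_i=\sum_{l\ne i}x_l(i)$ lies in some $Y_i(s)$ (for $i\le2$) or in
$Y_i$ (for $i\ge3$). In the first case, the view \emph{shows} $s$. Since
$k\ge3$, every $y_i\in H$ arises from some view with $x_l\in X_l$. A round is
valid if all its views are.

\begin{lemma}\label{lem:zk}
Every valid round shows a correct pair. Conversely, let $(s_1,s_2)$ be
correct. Then every valid view for an agent $i$, showing $s_i$ if $i\le2$,
extends to a valid round that shows $(s_1,s_2)$.
\end{lemma}
\begin{proof}
In a valid round $\sum_iy_i=0$. If the pair shown were in $J$, then $y_3$
would be the only summand that is nonzero at this coordinate.

If $(s_1,s_2)$ is correct, there is no coordinate at which both $y_1$ and
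$y_2$ must vanish. At each coordinate we can therefore take $(y_1,y_2,y_3)$ to
be $\pm(0,1,-1)$, $\pm(1,0,-1)$ or $\pm(1,1,1)$. The signs can be chosen to
match the given $y_i$. This gives $y\in H^k$ with sum $0$, and
$x_i=y-\sum_{l\ne i}x_l\in X_i$ completes the round.
\end{proof}

We regard a valid round as an edge from $(\sigma_1,\sigma_2)$ to
$(\sigma_1',\sigma_2')$. A \emph{walk} in this graph follows a run of $\cB$.
It is \emph{idle} if the run uses only idle loops. By inserting idle rounds,
we can conceal everything about a repeated run except its input.

\begin{lemma}\label{lem:steer}
Let $\rho,\rho'$ be nonempty runs from state $0$ to state $0$, without idle
loops, that read the same pair of words. Let the $\sim_i$ be as in
Lemma~\ref{lem:code}. Then there are $N\ge1$ and closed walks $t,t'$ at
$(0,0)$ that follow $\rho^N$ and $\rho'^N$, up to idle loops, and satisfy
$t\sim_it'$ for all $i\in K$.
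\end{lemma}
\begin{proof}
The congruence $\sim_i$ is given by a morphism $h_i$ from words of views for
$i$ to a finite monoid. Call a valid view \emph{silent} if it reads no symbol.
For $i\ge3$, all valid views are silent and we let the share be always $0$. By
Lemma~\ref{lem:zk}, from any vertex, any word of silent views for $i$ with
matching shares is the view of an idle walk. This walk can be taken closed if
the share of $i$ returns to its starting value.

\emph{Weights.} Let $S_i$ be the monoid of words of silent views with matching
shares that lead from share $0$ to share $0$. Choose $z_i\in S_i$ such that
$h_i(z_i)$ is an idempotent of the minimal ideal of $h_i(S_i)$. Then
$U_i=h_i(z_iS_iz_i)$ is a group with identity $h_i(z_i)$. Let $U=\prod_iU_i$.

For each state $q$, choose a closed idle walk $e_q$ at $(q,0)$ whose view for
each $i$ factors as $\lambda_{q,i}\,z_iz_i\,\nu_{q,i}$, with share $0$ at the
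ends of the factors $z_i$. It is obtained by concatenating one closed walk for
each agent. For $i\le2$ and $a\in\Delta$, fix a valid view $v_{i,a}$ that
shows $(0,a,0)$. We use no other non-silent views. A walk $w$ from $(q,0)$ to
$(q',0)$ then has a \emph{weight} $\|w\|\in U$, given by
\[
\|w\|_i=h_i(z_i\,\nu_{q,i}\,w^{(i)}\,\lambda_{q',i}\,z_i),
\]
where $w^{(i)}$ is its view for $i$ with the non-silent views deleted. Clearly
$\|w\,e_{q'}\,w'\|=\|w\|\,\|w'\|$.

So the weights of the closed idle walks at $(q,0)$ form a subgroup $I_q$ of
the finite group $U$. It projects onto each $U_i$. Indeed, put
$g_{q,i}=h_i(z_i\nu_{q,i}\lambda_{q,i}z_i)$. For $s\in S_i$, a closed idle
walk with view $\lambda_{q,i}z_isz_i\nu_{q,i}$ has $i$-th weight
$g_{q,i}\,h_i(z_isz_i)\,g_{q,i}$.

\emph{One transition.} Let $\tau$ go from $q$ to $q'$ and read $a$ on tape
$i$. By Lemma~\ref{lem:zk}, there is a walk $w_\tau$ from $(q,0)$ to $(q',0)$
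that follows $\tau$, up to idle loops, and whose view for $i$ is
$\lambda_{q,i}\,z_i\,v_{i,a}\,z_i\,\nu_{q',i}$. Let the relation $R_\tau$ on
$U$ send $\gamma$ to all elements
\[
\gamma\,u\,\|w_\tau\|\,u'\qquad\text{with } u\in I_q,\quad u'\in I_{q'},\quad
(\gamma u)_i\,g_{q,i}=1 .
\]
We claim that $|R_\tau(E)|\ge|E|$ for all $E\subseteq U$. Exactly
$|EI_q|/|U_i|$ elements of $EI_q$ satisfy the last condition, since $I_q$
projects onto $U_i$. After multiplication by $\|w_\tau\|$, they all have the
same $i$-th component. Multiplying by elements of $I_{q'}$ with different
$i$-th components yields $|U_i|$ disjoint translates of this set. This proves
the claim.

\emph{The run.} Let $R$ be the composition of the $R_\tau$ along $\rho$, and
let $E=R^*(\{1\})$. Then $R(E)\subseteq E$, so $R(E)=E$ by the claim. Hence
$1\in R^N(\{1\})$ for some $N\ge1$. The same holds for $\rho'$, and we take a
common multiple as $N$.

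Join the walks that witness $1\in R^N(\{1\})$ by the appropriate $e_q$, and
put $e_0$ at both ends. This gives a walk $t$ whose view for $i$ is
\[
\lambda_{0,i}\,z_i\;b_0\,v_{i,a_1}\,b_1\cdots v_{i,a_j}\,b_j\;z_i\,\nu_{0,i},
\qquad b_0,\dots,b_j\in z_iS_iz_i .
\]
Here $a_1\dots a_j$ is the word read by $\rho^N$ on tape $i$, and $j=0$ if
$i\ge3$. Each $h_i(b_0\cdots b_s)$ is the identity of $U_i$. For $s<j$ this is
the condition in $R_\tau$, and for $s=j$ it holds because the total weight is
$1$. Hence $h_i(b_s)=h_i(z_i)$ for all $s$, and the $\sim_i$-class of $t$
depends only on $a_1\dots a_j$. The walk $t'$ built in the same way from
$\rho'$ therefore lies in the same class.
\end{proof}

\begin{theorem}\label{thm:undec}
Let $1\le d\le n-2$. It is undecidable whether a given \DU\ formula of depth
$d+1$ is equivalent to a \DU\ formula of depth at most $d$. It is also
undecidable whether it is equivalent to a \DA\ formula of depth at most $d$.
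\end{theorem}
\begin{proof}
Let $M$ be a deterministic Turing machine, started on the empty input in the
configuration $\kappa_0$. Write $\kappa^+$ for the successor of a
configuration $\kappa$. As in the usual reduction to Post's correspondence
problem, a two-tape automaton can check the pairs $(\kappa,\kappa^+)$. Build
$\cB$ from two parts that share only the state $0$. Each excursion from $0$ to
$0$ stays in one part. Excursions through the \emph{copy} part read the pairs
$(\$u,\$u)$, where $u$ contains no \$. Excursions through the \emph{step} part
read the pairs
\[
(\,\$\,\#\kappa_j\cdots\#\kappa_2\#\kappa_1,\quad
\$\,\#\kappa_{j-1}^+\cdots\#\kappa_1^+\#\kappa_0\,),
\]
where $j\ge1$, $\kappa_j$ is accepting, and $\kappa_1,\dots,\kappa_{j-1}$ are
not halting.

Call a structure \emph{legal} if its rounds form an infinite walk that starts
at $(0,0)$ and eventually stays there. This is a conjunction of FO conditions,
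each on the views of one agent. By (F1), it is expressed in \DU\ with depth
$d$. Let $\alpha_M$ say that the structure is legal, and that the last nonzero
state of the run exists and lies in the step part. This has depth $d+1$, since
agent $1$ can ask agent $2$ for its share at every round.

Suppose that $M$ halts and rejects, with computation
$\chi_1=\kappa_0,\chi_2,\dots,\chi_s$. Define the \emph{end} of a word as its
longest suffix that contains no \$ and is no longer than
$\#\chi_s\cdots\#\chi_1$. In a legal structure, the two words read have the
same end if there is no excursion or the last one is a copy. Now let the last
one be a step excursion, and assume that the ends are equal. Then
$\kappa_1=\chi_1$. If $\kappa_a=\chi_a$ for all $a\le b$, then $\kappa_b$ is
not accepting, so $b<j$. Thus $\kappa_b$ is not halting, so $b<s$, and
comparing the ends gives $\kappa_{b+1}=\chi_{b+1}$. This cannot continue
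forever, so the ends differ. Therefore $\alpha_M$ holds iff the structure is
legal and the two ends differ. There are finitely many possible ends, and
agents $1$ and $2$ can each express their own with depth $d$. So $\alpha_M$ is
equivalent to a \DU\ formula of depth $d$.

Suppose that $M$ accepts. Its computation gives a pair of words that is read
both by a step excursion $\rho$ and by a copy excursion $\rho'$. Let $\beta$
be a \DA\ formula of depth at most $d$, and take $c,t,t'$ from
Lemmas~\ref{lem:code} and~\ref{lem:steer}. Let
$w=(c(x)[\{k+1\}]\cdots[\{n\}])^\omega$, where $x$ is an idle round from
$(0,0)$ to $(0,0)$. Then $c(t)w$ satisfies $\alpha_M$ and $c(t')w$ does not.
But $c(t)\equiv_dc(t')$, so $\beta$ has the same value in both structures.
Hence $\alpha_M$ is not equivalent to any such $\beta$.

A decision procedure for either problem would thus separate the rejecting
machines from the accepting ones. These two sets are recursively inseparable.
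\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have shown that, once until is available, $n$ agents need exactly $n-1$
nested communication operators, and that B\"uchi automata as local operators
do not lower this number. With next and always alone, no number suffices for
two or more agents.

Three questions are not settled here. First, for a general graph
Corollary~\ref{cor:main} determines $\mathit{cd}(\Gamma)$ only up to a factor
of two, and we do not know an exact description. Second, our translation
passes through logical types, so it gives no useful bound on the size of the
shallow formula. Such a bound would be needed before combining it with
automata constructions for model checking. Third, Theorem~\ref{thm:undec} does
not cover $d=0$. At that level the agents check their life-cycles
independently, and the problem is a form of the question about finite unions
of synchronized products raised in~\cite{BBL}.

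\begin{thebibliography}{99}

\bibitem{AGKW} B.~Adsul, P.~Gastin, S.~Kulkarni and P.~Weil. An expressively
complete local past propositional dynamic logic over Mazurkiewicz traces and
its applications. In \emph{Proc.\ LICS}, 2024. arXiv:2405.11308.

\bibitem{AGSW} B.~Adsul, P.~Gastin, S.~Sarkar and P.~Weil. Asynchronous wreath
product and cascade decompositions for concurrent behaviours. \emph{Logical
Methods in Computer Science}, 18(2):22:1--22:44, 2022.

\bibitem{BCRV} D.~Basin, C.~Caleiro, J.~Ramos and L.~Vigan\`o. Labelled
tableaux for distributed temporal logic. \emph{Journal of Logic and
Computation}, 19, 2009.

\bibitem{BBL} J.~Berstel, L.~Boasson and M.~Latteux. Mixed languages.
\emph{Theoretical Computer Science}, 332, 2005.

\bibitem{Buchi} J.~R.~B\"uchi. On a decision method in restricted second order
arithmetic. In \emph{Logic, Methodology and Philosophy of Science}. Stanford
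University Press, 1962.

\bibitem{CFL} A.~K.~Chandra, M.~L.~Furst and R.~J.~Lipton. Multi-party
protocols. In \emph{Proc.\ STOC}, 1983.

\bibitem{DG} V.~Diekert and P.~Gastin. Pure future local temporal logics are
expressively complete for Mazurkiewicz traces. \emph{Information and
Computation}, 204, 2006.

\bibitem{EC} H.-D.~Ehrich and C.~Caleiro. Specifying communication in
distributed information systems. \emph{Acta Informatica}, 36, 2000.

\bibitem{GPSS} D.~Gabbay, A.~Pnueli, S.~Shelah and J.~Stavi. On the temporal
analysis of fairness. In \emph{Proc.\ POPL}, 1980.

\bibitem{Godsil} C.~D.~Godsil. Matchings and walks in graphs. \emph{Journal of
Graph Theory}, 5, 1981.

\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky and A.~Sahai.
Zero-knowledge from secure multiparty computation. In \emph{Proc.\ STOC},
2007.

\bibitem{Kop} E.~Kopczy\'nski. Invisible pushdown languages. In \emph{Proc.\
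LICS}, 2016.

\bibitem{MP} R.~McNaughton and S.~Papert. \emph{Counter-Free Automata}. MIT
Press, 1971.

\bibitem{MS} M.~Mukund and M.~Sohoni. Keeping track of the latest gossip in a
distributed system. \emph{Distributed Computing}, 10, 1997.

\bibitem{Ramos} J.~Ramos. B\"uchi automata for distributed temporal logic.
arXiv:1909.01741, 2019.

\bibitem{Shelah} S.~Shelah. The monadic theory of order. \emph{Annals of
Mathematics}, 102, 1975.

\end{thebibliography}
\end{document}
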